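# Minimax Rates for Error Covariance and Precision Matrices in Factor Models with Rapidly Changing Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the loadings of a large approximate factor model may change before covariance estimation suffers. We assume a known number of pervasive factors, exponential-type tails and mixing, and a sparse, $\beta$-Hölder error covariance matrix. We estimate that matrix without estimating the loadings, whose variation enters the error bound only through their mean squared increments. The loadings may therefore be rough or have many breaks. For $\alpha$-Hölder loadings, we find the spectral-norm minimax rates for the error covariance matrix, its inverse, and the precision matrix of the data, with and without observed characteristics. The rates are sharp over a distribution-free class of serially independent models, when $N$ is polynomial in $T$ and the effective row sparsity is polynomially smaller than $\sqrt N$. In this class, the error covariance matrix can be estimated at the rate for observed errors if and only if $\alpha\ge\beta/(4\beta+2)$. Characteristics do not improve its rate, but they can improve the precision matrix rate by a power of $T$.

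## 1. Introduction

An approximate factor model splits a large covariance matrix into a low-rank part and a sparse part. Over a long sample both parts move, and the usual response is to apply principal components within a local window and threshold the residual covariance matrix. For $N$ series, $T$ dates and bandwidth $h$, Jung (2019, Theorem 4.1) states the rate $m_t(\delta^0_{NT})^{1-q}$ for this procedure, where $m_t$ and $q$ measure sparsity and

$$\delta^0_{NT}=\frac1{\sqrt N}+\sqrt{\frac{\log NT}{Th}}+h^2\log T. \tag{1.1}$$

The same rate is given for the error covariance matrix, its inverse, and the precision matrix of the data, at one interior date and under serial independence. We read these bounds in the spectral norm, as in Fan, Liao and Mincheva (2013).

Two questions remain. First, local principal components treat the loadings as nearly constant within the window, so it is unclear what can be achieved when they change quickly. Second, observed characteristics ought to help in that situation, yet Jung's Theorem 4.2, which uses them, only adds a sieve error to (1.1). Jung calls this a puzzle and gives finite-sample evidence of a benefit.

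We answer both questions with a different estimator. It removes the common component through determinants of a few neighboring observations. Under the assumptions of Section 4, which allow serial dependence and require $m\delta^{-q}=o(N)$ for the maximal sparsity $m$, it replaces (1.1) by

$$\delta=\sqrt{\frac{\log NT}{Th}}+h^\beta+v$$

for the error covariance matrix, at all dates simultaneously. Here $\beta$ is the smoothness of that matrix and $v$ is the local mean squared increment of the loadings. For independent data and $\alpha$-Hölder loadings with $\alpha\le1$, we have $v=O(T^{-2\alpha})$ whatever the bandwidth. We then estimate the precision matrix and prove matching lower bounds for all three targets, under the growth and sparsity conditions of Theorem 4.3. For example, when $\beta=2$, the latent common component costs nothing in the rate for the error covariance matrix exactly when $\alpha\ge1/5$. When $\alpha=1$, $\beta=2$, $q=0$ and $m$ is bounded, informative characteristics improve the minimax rate for the precision matrix from $T^{-1/3}$ to $(\log N/T)^{2/5}$.

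The closest literature is as follows. Fan, Liao and Mincheva (2013) and Fan, Liu and Wang (2018) treat constant loadings, with a term $N^{-1/2}$ in the rate. Su and Wang (2017) develop local principal components. Wang, Peng, Li and Leng (2021) obtain uniform covariance rates for smoothly changing loadings, and Fan, Wu, Yang and Zhong (2024) study the resulting portfolios. Kong (2018) applies principal components on short blocks of high-frequency data, and Bates et al. (2013) study factor estimation under unstable loadings. Characteristics are used by Connor and Linton (2007) and by Fan, Liao and Wang (2016), whose projection we adopt. To our knowledge, none of these papers determines the minimax cost of rough loadings.

Several of our tools have earlier sources. Quasi-differencing comes from Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013). Cross-sectional averages as factor proxies are studied by Fan and Liao (2022), and vanishing minors are classical in factor analysis (see Drton, Sturmfels and Sullivant, 2007). Geometrically decreasing thresholds appear in Netrapalli et al. (2014). The exponent $2\alpha$, and the idea of hiding a variance in a random rough mean, occur in the scalar regression problem of Wang, Brown, Cai and Levine (2008). Our sparse lower bound adapts the construction of Cai and Zhou (2012).

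Section 2 sets up the models and Section 3 defines the estimators. Section 4 gives the assumptions and theorems, and Section 5 concludes. Appendix A quotes two inequalities and Appendix B contains the proofs. The positive constants $c,C$ may change between occurrences, and $\ell=\log NT$. We write $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_1$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum.

## 2. The Models

### 2.1 Time-varying Factor Model

We observe the $N$-vectors

$$y_t=\Lambda_tf_t+u_t,\qquad t=1,\dots,T.$$

The $N\times R$ matrix $\Lambda_t$ is nonrandom with rows $\lambda_{it}'$. The number $R\ge1$ is fixed and known, and $N,T\to\infty$. The latent vectors $f_t$ and $u_t$ are centered, with $Ef_tu_t'=0$. Thus

$$\Sigma_{y_t}=L_t+\Sigma_{u_t},\qquad L_t=\Lambda_t\Sigma_{f_t}\Lambda_t'.$$

We take $\Sigma_{u_t}=\Sigma_u(t/T)$ for a symmetric matrix function $\Sigma_u(z)=(\sigma_{ij}(z))$ on $[0,1]$. Our first theorem needs no such representation of $\Lambda_t$ or $\Sigma_{f_t}$.

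### 2.2 Time-varying Characteristic-based Factor Model

Fix a date $r$. The characteristics at that date, treated as nonrandom, determine a sieve space of dimension at most $J$. Let $P$ be the orthogonal projection on this space, and suppose that

$$\|(I-P)\Lambda_r\|_F\le a\sqrt N. \tag{2.1}$$

In Jung (2019), $a$ is of order $J^{-\eta}$. Having no characteristics is the case $P=I$, $J=N$, $a=0$.

### 2.3 Sparse Matrix

Fix $q\in[0,1)$ and use the convention $0^0=0$. Define

$$m(z)=\max_i\sum_j|\sigma_{ij}(z)|^q,\qquad m_t=m(t/T),$$

and let $m$ be an upper bound for $\sup_zm(z)$.

## 3. Estimation

### 3.1 Error Covariance Matrix Estimator

Choose a bandwidth $h$ with $1/h$ an integer, and split $(0,1]$ into windows $(z_-,z_-+h]$. The construction is carried out separately on each window $\mathcal I$.

Choose an integer gap $g\ge1$ and write $t_s=t+sg$. Let $\mathcal B$ be the set of dates $t$ with $t/T,\,t_{2R}/T\in\mathcal I$, and let $n=|\mathcal B|$. For $t\in\mathcal B$ put

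$$Y_t=(y_{t_0},\dots,y_{t_R}),\qquad W_t=N^{-1}(y_{t_{R+1}},\dots,y_{t_{2R}}),\qquad V_{it}=(e_i,W_t),$$

where $e_i$ is the $i$th coordinate vector. For square matrices $A_0,\dots,A_R$ with rows and columns indexed by $\{0,\dots,R\}$, the unnormalized mixed discriminant is

$$\mathcal D(A_0,\dots,A_R)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_{s=0}^R(A_s)_{\pi(s)\pi'(s)},$$

where $\pi$ and $\pi'$ run over the permutations of $\{0,\dots,R\}$. For a symmetric $N\times N$ matrix $M$, define

$$\Psi_{t,ij}(M)=\mathcal D\Big(\big(V_{it}'(y_{t_s}y_{t_s}'-M)V_{jt}\big)_{s=0}^R\Big),\qquad D_t=\det(W_t'Y_tY_t'W_t).$$

To interpret these quantities, let $c_t$ be the vector of signed maximal minors of the factor proxy $W_t'Y_t$. Then $W_t'Y_tc_t=0$, $D_t=\|c_t\|^2$ and $\Psi_t(0)=(Y_tc_t)(Y_tc_t)'$. So $Y_tc_t$ is a combination of $R+1$ observations in which the factor proxies cancel. Subtracting a current estimate $M$ corrects for the noise in the proxies.

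Let $p=\lceil\beta\rceil-1$. Take the nodes $z_l=z_-+(l+1)h/(p+1)$, $0\le l\le p$, and let $\phi=(\phi_0,\dots,\phi_p)'$ be their Lagrange polynomials. Set

$$\widehat H=\frac1n\sum_{t\in\mathcal B}D_t\,\phi(t/T)\phi(t/T)',\qquad G_{ij}(\Theta)=\frac1n\sum_{t\in\mathcal B}\phi(t/T)\,\Psi_{t,ij}(\Theta(t/T)).$$

Choose $\delta\in(0,1)$ and a constant $K$, and let $\tau_k=K\max(2^{-k},\delta)$. Write $s_\tau(x)=\operatorname{sgn}(x)(|x|-\tau)_+$. Starting from $\widehat\Sigma^{(0)}\equiv0$, iterate

$$\Theta^{(k)}(z)=\sum_l\phi_l(z)\widehat\Sigma^{(k)}(z_l),\qquad
\widehat\Sigma^{(k+1)}_{ij}(z)=s_{\tau_{k+1}}\Big(\Theta^{(k)}_{ij}(z)+\phi(z)'\widehat H^{-1}G_{ij}(\Theta^{(k)})\Big). \tag{3.1}$$

Here and below, the inverse of a singular matrix means its Moore–Penrose inverse. The estimator is the symmetric matrix

$$\widehat\Sigma_{u_t}=\widehat\Sigma^{(k_*)}(t/T),\qquad k_*=\lceil\log_2(1/\delta)\rceil.$$

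One iteration over all windows takes $O(N^2T)$ operations.

### 3.2 Precision Matrix Estimator with and without Characteristics

The loadings get their own bandwidth $b$, where $Tb\ge\lceil\alpha\rceil$ is an integer. Take $Tb$ consecutive dates containing $r$. Let $w_t$ be the weights that give the value at $r$ of the least squares polynomial of degree $\lceil\alpha\rceil-1$ on these dates. Form

$$\widehat M=P\sum_tw_t\big(y_ty_t'-\widehat\Sigma_{u_t}\big)P.$$

Obtain $\widehat L$ from $\widehat M$ by keeping the positive parts of its $R$ largest eigenvalues and setting the others to zero. We estimate $\Sigma_{y_r}^{-1}$ by the inverse of

$$\widehat\Sigma_{y_r}=\widehat L+\widehat\Sigma_{u_r}.$$

## 4. Assumptions and Asymptotic Properties

Fix $C_0\ge1$. For $\beta>0$ and $p=\lceil\beta\rceil-1$, the Hölder class $\mathcal H(\beta)$ consists of the functions $x$ on $[0,1]$ whose derivatives of orders $0,\dots,p$ are bounded by $C_0$ and which satisfy $|x^{(p)}(z)-x^{(p)}(z')|\le C_0|z-z'|^{\beta-p}$. Let $\mu(k)$ be the strong mixing coefficient of $(f_t,u_t)_{t\le T}$ at lag $k$.

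### 4.1 Error Covariance Matrix Estimator

We measure the movement of the loadings by

$$v=\max_{\mathcal I}\max_{i\le N}\frac1{Th}\sum_{t:\ t/T,\,(t+g)/T\in\mathcal I}\|\lambda_{i,t+g}-\lambda_{it}\|^2.$$

**Assumption 4.1** (Factors, Loadings, and Errors). For all $i,j,t,z$:

(i) $\|\lambda_{it}\|\le C_0$ and $\lambda_{\min}(N^{-1}\Lambda_t'\Lambda_t)\ge1/C_0$.

(ii) The eigenvalues of $\Sigma_{f_t}$ and $\Sigma_u(z)$ lie in $[1/C_0,C_0]$.

(iii) $\sigma_{ij}\in\mathcal H(\beta)$.

**Assumption 4.2** (Tails and Dependence). For some $\gamma\in(0,2]$, every coordinate $X$ of $f_t$ or $u_t$ satisfies $\Pr(|X|>x)\le C_0e^{-x^\gamma/C_0}$ for $x>0$. Also, $\mu(k)\le C_0e^{-k^\gamma/C_0}$ for $k\ge1$.

**Assumption 4.3** (Tuning Parameters). Let $\kappa=1+(8R+6)/\gamma$.

(i) $Th/\ell^\kappa\to\infty$.

(ii) $\mu(g)\le1/T$ and $g=O(\ell^{1/\gamma})$.

(iii) $\delta\ge\sqrt{\ell/(Th)}+h^\beta+v$ and $\delta\to0$.

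(iv) $m\delta^{-q}=o(N)$.

Part (ii) holds with $g=1$ for independent data, and with $g$ a large multiple of $\ell^{1/\gamma}$ in general. Part (iv) is mild. The quantity $m(\delta^0_{NT})^{1-q}$ tends to zero only if $m=o(N^{(1-q)/2})$. In that range, (iv) is automatic for $q=0$, and it holds for every $q$ once $\delta\ge1/N$. Relative to Jung (2019), we add the growth condition (i). We drop serial independence, the restriction to interior dates, the condition $Nh\to\infty$, and the cross-sectional moment conditions of Su and Wang (2017).

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, and let $K$ be a sufficiently large constant. For all large $N,T$, with probability at least $1-(NT)^{-1}$, simultaneously for all $t\le T$,*

$$\|\widehat\Sigma_{u_t}-\Sigma_{u_t}\|_{\max}\le2K\delta,\qquad\|\widehat\Sigma_{u_t}-\Sigma_{u_t}\|_2\le m_t(2K\delta)^{1-q}.$$

*If also $m\delta^{1-q}\to0$, then on the same event every $\widehat\Sigma_{u_t}$ is positive definite and*

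$$\|\widehat\Sigma_{u_t}^{-1}-\Sigma_{u_t}^{-1}\|_2\le Cm_t\delta^{1-q}.$$

Neither the loadings nor the factor covariance matrix has to be continuous. For instance, let $g=1$ and let each loading path be Lipschitz in $t/T$ apart from at most $\sqrt{Th}$ jumps per window. Then $v=O((Th)^{-1/2})$, so the jumps leave the rate unchanged.

### 4.2 Precision Matrix Estimator with and without Characteristics

**Assumption 4.4** (Smoothness and Sieve Terms).

(i) $\lambda_{it}=\lambda_i(t/T)$ and $\Sigma_{f_t}=\Sigma_f(t/T)$, where all entries of $\lambda_i(\cdot)$ and $\Sigma_f(\cdot)$ belong to $\mathcal H(\alpha)$ for some $\alpha>0$.

(ii) $P=\sum_l\zeta_l\zeta_l'$ for at most $J$ orthonormal vectors with $\max_{l,t}E(\zeta_l'u_t)^4\le C_0$, and (2.1) holds.

Part (i) gives $v\le C(g/T)^{2\min(\alpha,1)}$. For $P=I$, part (ii) follows from Assumption 4.2 after enlarging $C_0$.

**Theorem 4.2.** *Let Assumptions 4.1–4.4 hold, let $K$ be as in Theorem 4.1, and let $m\delta^{1-q}+a+b\to0$.*

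*(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $Tb\ge C_\varepsilon$, then for all large $N,T$, with probability at least $1-\varepsilon$,*

$$\|\widehat\Sigma_{y_r}^{-1}-\Sigma_{y_r}^{-1}\|_2\le C_\varepsilon\Big(m_r\delta^{1-q}+a+b^\alpha+\sqrt{\frac J{NTb}}\Big).$$

*(ii) If $P=I$ and $Tb/\ell^\kappa\to\infty$, then*

$$\max_{r\le T}\|\widehat\Sigma_{y_r}^{-1}-\Sigma_{y_r}^{-1}\|_2=O_p\Big(m\delta^{1-q}+b^\alpha+\sqrt{\frac\ell{Tb}}\Big).$$

### 4.3 Minimax Rates

Fix $R,\alpha,\beta,q,\gamma$ and a sufficiently large $C_0$. Let $\mathcal M$ consist of all serially independent models, each with a projection $P$ known to the statistician, that satisfy Assumptions 4.1, 4.2 and 4.4 with given $m$, $J$ and $a$.

We call $x_{NT}$ the *minimax rate* for a target matrix if the following hold in the spectral norm for all large $N,T$.

- For each $\varepsilon>0$, some estimator has error at most $C_\varepsilon x_{NT}$ with probability at least $1-\varepsilon$ throughout $\mathcal M$.
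- Every estimator has error at least $cx_{NT}$ with probability at least $1/7$ somewhere in $\mathcal M$.

Define

$$\delta_*=\Big(\frac{\log N}T\Big)^{\frac\beta{2\beta+1}}+T^{-2\alpha},\qquad\rho_*=a+\Big(\frac J{NT}\Big)^{\frac\alpha{2\alpha+1}}+T^{-\alpha}.$$

**Theorem 4.3.** *Suppose that, for some $c_0>0$,*

$$T^{c_0}\le N\le T^{1/c_0},\qquad m\ge3,\qquad m\delta_*^{1-q}\to0,\qquad m\delta_*^{-q}\le N^{1/2-c_0}.$$

*Let $R<J\le N$ and $0\le a\le T^{-\alpha/(2\alpha+1)}$. Then, at any date $r$:*

*(i) The minimax rate for $\Sigma_{u_r}$ and for $\Sigma_{u_r}^{-1}$ is $m\delta_*^{1-q}$.*

*(ii) The minimax rate for $\Sigma_{y_r}^{-1}$ is $m\delta_*^{1-q}+\rho_*$. Without characteristics it is $m\delta_*^{1-q}+T^{-\alpha/(2\alpha+1)}$.*

*The estimators of Section 3 attain these rates.*

The restriction on $a$ loses nothing. For larger $a$ the class only grows, and ignoring the characteristics is rate optimal.

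### 4.4 Comparison of the Asymptotic Results

We now compare the inputs of these rates with those of (1.1).

(i) *Unknown factors.* The term $N^{-1/2}$ disappears under Assumption 4.3(iv).

(ii) *Smoothing the error covariance matrix.* The bias is $h^\beta$ for any $\beta>0$, without a logarithm and including at the boundary. It leads to the first term of $\delta_*$. The lower bound for this term remains valid when $u_t$ is observed.

(iii) *Moving loadings.* Their cost in $\delta_*$ is $T^{-2\alpha}$, which is negligible if and only if $\alpha\ge\beta/(4\beta+2)$. In particular, $\alpha\ge1/4$ suffices for every $\beta$.

(iv) *The loading space at date $r$.* This matters only for $\Sigma_{y_r}^{-1}$, and it is the only place where characteristics act. The sieve error enters as $a$, whereas Jung's Theorem 4.2 contains $m_ta^{1-q}$ for all three targets.

The table illustrates Theorem 4.3 for $\beta=2$, $q=0$ and bounded $m$. The last column takes $N\asymp T$, bounded $J$ and $a=0$. Logarithms are omitted.

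| $\alpha$ | $\Sigma_{u_r}$ and $\Sigma_{u_r}^{-1}$ | $\Sigma_{y_r}^{-1}$ without characteristics | $\Sigma_{y_r}^{-1}$ with characteristics |
|---|---|---|---|
| $2$ | $T^{-2/5}$ | $T^{-2/5}$ | $T^{-2/5}$ |
| $1$ | $T^{-2/5}$ | $T^{-1/3}$ | $T^{-2/5}$ |
| $1/2$ | $T^{-2/5}$ | $T^{-1/4}$ | $T^{-2/5}$ |
| $1/10$ | $T^{-1/5}$ | $T^{-1/12}$ | $T^{-1/10}$ |

The first row explains the puzzle: characteristics cannot improve the rate when the loadings are as smooth as the error covariance matrix. In the other rows they improve it by a power of $T$.

The second row also qualifies the earlier result. Jung's Assumption 4.2(i) bounds only the first derivative of the loadings. The precision matrix bound in Jung's Theorem 4.1 would give $T^{-2/5}$ up to logarithms, so it cannot hold uniformly under that assumption. For $\alpha=\beta=2$, our Theorem 4.2 with $b\asymp h$ gives that bound in sharpened form.

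## 5. Conclusion

Removing the common component from a few neighboring observations separates the smoothness of the loadings from that of the error covariance matrix. Under the conditions of Theorem 4.3, this gives the minimax rates for all three targets and shows when characteristics improve them. Our tuning parameters depend on the smoothness, and $R$ is taken as known. The lower bounds $T^{-2\alpha}$ and $T^{-\alpha}$ use discrete factors, so we do not claim that these two terms are necessary in a Gaussian submodel.

## Appendix A: Inequalities from Earlier Work

**Lemma A.1** (Davydov, 1968). *Let $X$ and $Y$ be measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\mu$. For $s>2$,*

$$|\operatorname{cov}(X,Y)|\le12\,\mu^{1-2/s}(E|X|^s\,E|Y|^s)^{1/s}.$$

**Lemma A.2** (Liebscher, 1996, Theorem 2.1). *Let $\xi_1,\dots,\xi_n$ be centered, bounded by $B$, and have strong mixing coefficients $\tilde\mu(\cdot)$. Let $1\le k\le n$, and suppose that every sum of at most $k$ consecutive terms has variance at most $V$. For $x>4kB$,*

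$$\Pr\Big(\Big|\sum_t\xi_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64nV/k+\frac83xkB}\Big)+\frac{4n}k\tilde\mu(k).$$

## Appendix B: Proofs

Write $S_t=\Sigma_{y_t}$. Assumptions 4.1 and 4.2 give $\Pr(|y_{it}|>x)\le Ce^{-x^\gamma/C}$, so each moment of $y_{it}$ is uniformly bounded. All bounds below are uniform over the models satisfying the assumptions.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Let $A>0$ and $n/\ell^\kappa\to\infty$. Take $n$ consecutive dates $t$, nonrandom weights $|w_t|\le C$, a set $\mathcal S\subset\{0,\dots,2R\}$ with all $t_s\le T$ for $s\in\mathcal S$, and indices $i_s,j_s$. For large $N,T$, with probability at least $1-(NT)^{-A}$,*

$$\Big|\frac1n\sum_tw_t\Big(\prod_{s\in\mathcal S}y_{i_st_s}y_{j_st_s}-\prod_{s\in\mathcal S}(S_{t_s})_{i_sj_s}\Big)\Big|\le C_A\sqrt{\ell/n}.$$

*Proof.* Let $\bar y_{it}=y_{it}1\{|y_{it}|\le C'\ell^{1/\gamma}\}$. For large $C'$, we have $\bar y_{it}=y_{it}$ for all $i,t$ outside an event of probability $(NT)^{-A-1}$, and $|E\bar y_{it}\bar y_{jt}-(S_t)_{ij}|\le C/T$. Put $\xi_t=\prod_{s\in\mathcal S}\bar y_{i_st_s}\bar y_{j_st_s}$.

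Consider a bounded number of variables $\bar y_{it}\bar y_{jt}$ whose dates are pairwise at least $d\ge1$ apart. Repeated use of Lemma A.1 with $s=4$ shows that the mean of their product is within $C\mu(d)^{1/2}$ of the product of their means. Taking $d=g$ gives

$$\Big|E\xi_t-\prod_{s\in\mathcal S}(S_{t_s})_{i_sj_s}\Big|\le CT^{-1/2}.$$

If $|t-t'|\le(2R+1)g$, let $d$ be the distance from $t-t'$ to the nearest multiple of $g$. The same factorization gives $|\operatorname{cov}(\xi_t,\xi_{t'})|\le C\mu(d)^{1/2}$ when $d\ge1$, and the covariance is bounded when $d=0$. For fixed $t$, each value of $d$ occurs a bounded number of times. For larger lags, Lemma A.1 gives the bound $C\mu(|t-t'|-2Rg)^{1/2}$. Hence $\sum_{t'}|\operatorname{cov}(\xi_t,\xi_{t'})|\le C$.

Apply Lemma A.2 to $w_t(\xi_t-E\xi_t)$ with

$$k=2Rg+\lceil C''\ell^{1/\gamma}\rceil,\qquad V=Ck,\qquad B=C\ell^{(4R+2)/\gamma},\qquad x=C'''\sqrt{n\ell}.$$

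Here $\tilde\mu(k)\le\mu(k-2Rg)$, and $kB=o(\sqrt{n/\ell})$ by the definition of $\kappa$. Both terms in Lemma A.2 are at most $(NT)^{-A-1}$ when $C''$ and $C'''$ are large. ∎

We next express $\Psi$ and $D$ through multilinear forms. For a list $\mathbf M=(M_0,\dots,M_{2R})$ of symmetric matrices, set $i_0=i$, $j_0=j$ and

$$F_{ij}(\mathbf M)=\frac1{N^{2R}}\sum_{\substack{i_1,\dots,i_R\\ j_1,\dots,j_R}}\Big\{\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_{s=0}^R(M_s)_{i_{\pi(s)}j_{\pi'(s)}}\Big\}\prod_{k=1}^R(M_{R+k})_{i_kj_k}. \tag{B.1}$$

The terms with $\pi(s)=\pi'(s)=0$ add up to $(M_s)_{ij}F^{(s)}(\mathbf M)$, where $F^{(s)}$ does not involve $i$, $j$ or $M_s$. Let $F^\circ=\sum_{s=0}^RF^{(s)}$. Write $\mathbf M\oplus\Delta$ for the list obtained by adding $\Delta$ to each of $M_0,\dots,M_R$.

When $M_s=x_sx_s'$ for all $s$, $F^{(s)}$ is the squared determinant of the matrix $(N^{-1}x_{R+k}'x_{s'})$ with $1\le k\le R$ and $s'\in\{0,\dots,R\}\setminus\{s\}$. Let $\mathbf Y_t=(y_{t_s}y_{t_s}')_{s=0}^{2R}$. Expanding the matrix products in $\Psi$, and using the Cauchy–Binet formula for $D$, gives

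$$\Psi_{t,ij}(M)=F_{ij}(\mathbf Y_t\oplus(-M)),\qquad D_t=F^\circ(\mathbf Y_t). \tag{B.2}$$

**Lemma B.2.** *For symmetric matrices with entries bounded by a constant:*

*(i) $|F_{ij}(\mathbf M)-F_{ij}(\widetilde{\mathbf M})|\le C\max_s\|M_s-\widetilde M_s\|_{\max}$.*

*(ii) $|F^\circ(\mathbf M)-F^\circ(\widetilde{\mathbf M})|\le C\max_s\|M_s-\widetilde M_s\|_1/N$.*

*(iii) $|F_{ij}(\mathbf M\oplus\Delta)-F_{ij}(\mathbf M)-\Delta_{ij}F^\circ(\mathbf M)|\le C\|\Delta\|_1/N$.*

*Proof.* For (i), change one argument at a time. If $(k,l)\ne(0,0)$, the average of $|\Delta_{i_kj_l}|$ over the summation indices in (B.1) is at most $\|\Delta\|_1/N$. Every factor in $F^\circ$ occupies such a position, which gives (ii). For (iii), expand the products. The terms whose only $\Delta$-factor is at position $(i_0,j_0)$ add up to $\Delta_{ij}F^\circ(\mathbf M)$. Every other term containing $\Delta$ has a factor $\Delta_{i_kj_l}$ with $(k,l)\ne(0,0)$. ∎

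Define

$$\mathbf S_t=(S_{t_0},\dots,S_{t_{2R}}),\qquad\mathbf L_t=(L_{t_0},\dots,L_{t_R},S_{t_{R+1}},\dots,S_{t_{2R}}).$$

Let $v_{it}=\sum_{s=0}^{2R-1}\|\lambda_{it_{s+1}}-\lambda_{it_s}\|^2$ and $\bar v_t=N^{-1}\sum_iv_{it}$. Since $n/(Th)\to1$, we have $n^{-1}\sum_{t\in\mathcal B}v_{it}\le Cv$ for every $i$. The next lemma shows that the increments of the loadings enter the bias only through their squares.

**Lemma B.3.** *(i) $|F_{ij}(\mathbf L_t)|\le C(v_{it}+v_{jt}+\bar v_t)$. (ii) $F^\circ(\mathbf S_t)\ge c-C\bar v_t$.*

*Proof.* (i) Take independent auxiliary vectors $\xi_s\sim N(0,\Sigma_{f_{t_s}})$. Let $X=(\lambda_{i_kt_s}'\xi_s)_{k,s=0}^R$, and define $\widetilde X$ in the same way from the $j_k$. By multilinearity, the braces in (B.1), evaluated at $\mathbf L_t$, equal $E[\det X\det\widetilde X]$.

The matrix $(\lambda_{i_kt}'\xi_s)_{k,s=0}^R$ has rank at most $R$, so its determinant is zero. Its $(k,s)$ entry differs from that of $X$ by at most $Cv_{i_kt}^{1/2}\|\xi_s\|$. Therefore

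$$|\det X|\le C\sum_kv_{i_kt}^{1/2}\prod_s\|\xi_s\|,$$

and likewise for $\widetilde X$. The braces are thus at most $C\sum_k(v_{i_kt}+v_{j_kt})$ in absolute value. The other factors in (B.1) are bounded, and averaging proves (i).

(ii) Each $F^{(s)}$ is multilinear and is nonnegative at arguments of the form $xx'$. It is therefore nonnegative, and increasing in each argument, on positive semidefinite matrices. Since $S_{t_s}\succeq C_0^{-1}\Lambda_{t_s}\Lambda_{t_s}'$,

$$F^\circ(\mathbf S_t)\ge F^{(0)}(\mathbf S_t)\ge C_0^{-2R}E(\det A)^2,\qquad A=\big(N^{-1}\xi_{R+k}'\Lambda_{t_{R+k}}'\Lambda_{t_s}\xi_s\big)_{k,s=1}^R,$$

where the $\xi$'s are now independent $N(0,I_R)$ vectors. Let $A_0$ be $A$ with every loading matrix replaced by $\Lambda_t$. Then

$$E(\det A_0)^2=(R!)^2\det(N^{-1}\Lambda_t'\Lambda_t)^2\ge c.$$

Also, $\|\Lambda_{t_s}-\Lambda_t\|_F^2\le CN\bar v_t$ implies $E(\det A-\det A_0)^2\le C\bar v_t$. The inequality $x^2\ge y^2/2-(x-y)^2$ finishes the proof. ∎

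*Proof of Theorem 4.1.* Apply Lemma B.1 with $A=4R+4$ to every window, every $\mathcal S$, every choice of indices, and every weight that is a product of at most $R+2$ of the functions $\phi_l(t/T)$. There are at most $CTN^{4R+2}$ cases, so all the bounds hold together with probability at least $1-(NT)^{-1}$. We work on this event and fix a window. Until (B.6), no constant depends on $K$ or on the iteration number.

Let $H=n^{-1}\sum_tF^\circ(\mathbf S_t)\phi(t/T)\phi(t/T)'$. By (B.2), $\|\widehat H-H\|_2\le C\delta$. The Riemann sum $n^{-1}\sum_t\phi(t/T)\phi(t/T)'$ converges to a fixed positive definite matrix. Lemma B.3(ii) therefore gives $\lambda_{\min}(H)\ge c-Cv$, and $\|\widehat H^{-1}\|_2\le C$ for large $N,T$.

Let $\Theta(z)=\sum_l\phi_l(z)\Theta_l$, with symmetric $\Theta_l$ satisfying $\|\Theta_l\|_{\max}\le2C_0$. Expand (B.2) in the entries of the $\Theta_l$. This writes each coordinate of $G_{ij}(\Theta)$ as an average, over the indices in (B.1), of a bounded number of terms. Each term is a bounded coefficient, free of $t$, times one of the sample averages controlled by Lemma B.1. Hence

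$$G_{ij}(\Theta)=\frac1n\sum_t\phi(t/T)F_{ij}\big(\mathbf S_t\oplus(-\Theta(t/T))\big)+O(\delta). \tag{B.3}$$

This holds simultaneously for all such $\Theta$, including those that depend on the data.

We prove by induction that

$$|\widehat\Sigma_{ij}^{(k)}(z)-\sigma_{ij}(z)|\le\min(|\sigma_{ij}(z)|,2\tau_k)\qquad\text{for all }i,j\text{ and }z\in\mathcal I. \tag{B.4}$$

For $k=0$ this holds if $K\ge C_0$. Assume it for $k$, so that (B.3) applies to $\Theta^{(k)}$. Let $\Theta^*(z)=\sum_l\phi_l(z)\Sigma_u(z_l)$ and $\Delta=\Theta^*-\Theta^{(k)}$. Since $\min(x,y)\le x^qy^{1-q}$, (B.4) gives

$$\|\Delta(z)\|_{\max}\le C\min(1,\tau_k^{1-q}),\qquad\|\Delta(z)\|_1\le Cm\tau_k^{1-q}.$$

Interpolation reproduces polynomials of degree $p$, so $\|\Theta^*(z)-\Sigma_u(z)\|_{\max}\le Ch^\beta$ on $\mathcal I$. The entries of $\Theta^*$ have derivatives bounded by $C/h$. Thus, for $s\le R$,

$$\big\|S_{t_s}-\Theta^{(k)}(t/T)-L_{t_s}-\Delta(t/T)\big\|_{\max}\le C\{h^\beta+g/(Th)\}\le C\delta.$$

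Put $\epsilon_k=\delta+m\tau_k^{1-q}/N$. Parts (i) and (iii) of Lemma B.2 give

$$F_{ij}\big(\mathbf S_t\oplus(-\Theta^{(k)}(t/T))\big)=F_{ij}(\mathbf L_t)+\Delta_{ij}(t/T)F^\circ(\mathbf L_t)+O(\epsilon_k). \tag{B.5}$$

Because $\|\Sigma_{u_t}\|_1\le Cm$, part (ii) lets us replace $F^\circ(\mathbf L_t)$ by $F^\circ(\mathbf S_t)$ within the same error.

Let $d_{ij}=(\Delta_{ij}(z_l))_{l=0}^p$, so that $\Delta_{ij}(z)=\phi(z)'d_{ij}$. Combining (B.3), (B.5), Lemma B.3(i) and $v\le\delta$ yields

$$G_{ij}(\Theta^{(k)})=Hd_{ij}+O(\epsilon_k)=\widehat Hd_{ij}+O(\epsilon_k).$$

Consequently, for a constant $C_1$ and all $z\in\mathcal I$,

$$\big|\Theta^{(k)}_{ij}(z)+\phi(z)'\widehat H^{-1}G_{ij}(\Theta^{(k)})-\sigma_{ij}(z)\big|\le C_1\epsilon_k. \tag{B.6}$$

Take $K\ge\max(C_0,2C_1)$. Then $C_1\delta\le\tau_{k+1}/2$. Since $\tau_k\ge\delta$, Assumption 4.3(iv) gives, for large $N,T$ and every $k$,

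$$C_1m\tau_k^{1-q}/N\le C_1(m\delta^{-q}/N)\tau_k\le\tau_k/4\le\tau_{k+1}/2.$$

So the right side of (B.6) is at most $\tau_{k+1}$. Whenever $|x-\sigma|\le\tau$, the value $s_\tau(x)$ lies between $0$ and $\sigma$ and within $2\tau$ of $\sigma$. By (3.1), this proves (B.4) for $k+1$.

Finally, $\tau_{k_*}=K\delta$, which gives the entrywise bound. Summing (B.4) along a row gives the spectral bound, since $\|A\|_2\le\|A\|_1$ for symmetric $A$. If $m\delta^{1-q}\to0$, then eventually $\lambda_{\min}(\widehat\Sigma_{u_t})\ge1/(2C_0)$. The last claim follows from $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. ∎

### B.2 Proof of Theorem 4.2

Write $L=L_r$ and $\Sigma=\Sigma_{u_r}$, and let $\Pi$ be the projection on the range of $L$. The $R$ nonzero eigenvalues of $L$ are at least $N/C_0^2$.

**Lemma B.4.** *If $\|\widehat M-L\|_2\le N/(2C_0^2)$, then*

$$\|(\widehat L+\Sigma)^{-1}-(L+\Sigma)^{-1}\|_2\le\frac CN\|(I-\Pi)\widehat M\|_2+\frac C{N^2}\|\widehat M-L\|_2.$$

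*Proof.* By Weyl's inequality, $\widehat L$ has $R$ eigenvalues of size at least $N/(2C_0^2)$, and $\|\widehat L-L\|_2\le2\|\widehat M-L\|_2$. Let $\widehat\Pi$ be the projection on its range, and put $A=(L+\Sigma)^{-1}$ and $\widehat A=(\widehat L+\Sigma)^{-1}$.

From $LA=I-\Sigma A$ we get $\|LA\|_2\le C$ and hence $\|\Pi A\|_2\le C/N$. Likewise, $\|\widehat A\widehat L\|_2\le C$ and $\|\widehat A\widehat\Pi\|_2\le C/N$. Insert the identity

$$L-\widehat L=\widehat\Pi(L-\widehat L)\Pi+(I-\widehat\Pi)\Pi L-\widehat L\widehat\Pi(I-\Pi)$$

into $\widehat A-A=\widehat A(L-\widehat L)A$. Projections of equal rank satisfy $\|(I-\widehat\Pi)\Pi\|_2=\|(I-\Pi)\widehat\Pi\|_2$, so

$$\|\widehat A-A\|_2\le CN^{-2}\|\widehat L-L\|_2+C\|(I-\Pi)\widehat\Pi\|_2.$$

The claim follows because $\widehat\Pi=\widehat M\widehat L^+$ and $\|\widehat L^+\|_2\le C/N$. ∎

*Proof of Theorem 4.2.* The weights reproduce polynomials of degree $\lceil\alpha\rceil-1$. They also satisfy $|w_t|\le C/(Tb)$. Indeed, the normalized Gram matrix of the monomials on $\{1/k,\dots,1\}$ is nonsingular for every $k\ge\lceil\alpha\rceil$ and has a nonsingular limit. Taylor's formula therefore gives $\|\sum_tw_tL_t-L\|_{\max}\le Cb^\alpha$.

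Let $U=\sum_tw_t(y_ty_t'-S_t)$. Then $\widehat M-L=PUP+\mathcal E$, where

$$\mathcal E=P\Big(\sum_tw_tL_t-L\Big)P+(PLP-L)+P\sum_tw_t(\Sigma_{u_t}-\widehat\Sigma_{u_t})P.$$

On the event of Theorem 4.1, (2.1) and $m\delta^{1-q}\le N\delta$ give

$$\|\mathcal E\|_2\le CN(b^\alpha+a+\delta),\qquad\|(I-\Pi)\widehat M\|_2\le\|(I-\Pi)PU\|_F+\|\mathcal E\|_2. \tag{B.7}$$

If $\xi_t$ is a function of $(f_t,u_t)$ with $E|\xi_t|^3\le C$, Lemma A.1 gives $\operatorname{var}(\sum_tx_t\xi_t)\le C\sum_tx_t^2$ for nonrandom $x_t$. By Hölder's inequality, this applies to $y_{it}y_{jt}$, $f_{kt}y_{jt}$ and $(\zeta_l'u_t)y_{jt}$. The first choice gives

$$E\|U\|_F^2\le CN^2/(Tb). \tag{B.8}$$

Next, $(I-\Pi)P\Lambda_r=-(I-\Pi)(I-P)\Lambda_r$. Hence $\|(I-\Pi)P\Lambda_t\|_F\le C\sqrt N(a+b^{\min(\alpha,1)})$ on the dates used. Write $y_ty_t'=\Lambda_tf_ty_t'+u_ty_t'$. Treat the first part entrywise, and use $\|(I-\Pi)PX\|_F^2\le\sum_l\|\zeta_l'X\|^2$ for the second. This gives

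$$E\|(I-\Pi)PU\|_F^2\le C\,\frac{N^2(a+b^{\min(\alpha,1)})^2+JN}{Tb}. \tag{B.9}$$

Apply Markov's inequality to (B.8) and (B.9). For $Tb\ge C_\varepsilon$, the hypothesis of Lemma B.4 holds. With (B.7), the lemma gives, with probability at least $1-\varepsilon$,

$$\|(\widehat L+\Sigma)^{-1}-(L+\Sigma)^{-1}\|_2\le C_\varepsilon\Big(a+b^\alpha+\delta+\frac{b^{\min(\alpha,1)}}{\sqrt{Tb}}+\sqrt{\frac J{NTb}}+\frac1{N\sqrt{Tb}}\Big).$$

The fourth term is at most $b^\alpha$ if $\alpha\le1$, and at most $T^{-1/2}\le\delta$ otherwise. The sixth term is at most the fifth. Also $\delta\le C_0m_r\delta^{1-q}$. Replacing $\Sigma$ by $\widehat\Sigma_{u_r}$ in the first inverse costs at most $Cm_r\delta^{1-q}$. This proves (i).

For (ii), apply Lemma B.1 with $\mathcal S=\{0\}$ and weights $Tb\,w_t$, and take a union bound over $i,j,r$. With probability tending to one, $\|U\|_F\le CN\sqrt{\ell/(Tb)}$ at every $r$. Now use (B.7) and Lemma B.4 as before. ∎

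### B.3 Proof of Theorem 4.3

*Upper bounds.* Here $\ell\asymp\log N$. Take $g=1$, $h\asymp(\log N/T)^{1/(2\beta+1)}$ and $\delta=C\delta_*$. Since $v\le CT^{-2\min(\alpha,1)}\le C\delta_*$, Assumption 4.3 holds. Take

$$Tb=\Big\lceil\max\big\{C_\varepsilon,\ T(J/(NT))^{1/(2\alpha+1)}\big\}\Big\rceil,$$

with $C_\varepsilon\ge\lceil\alpha\rceil$. Theorems 4.1 and 4.2 give the stated upper bounds. Without characteristics, use $P=I$ and $J=N$.

*Lower bounds.* It suffices to prove a lower bound for each term of the rate separately. We use the following form of Assouad's argument, where $d_H$ denotes Hamming distance.

**Lemma B.5.** *Put a prior on finitely many models, each carrying a label $\omega\in\{0,1\}^d$. Suppose that every data-based guess of any $\omega_i$ is wrong with probability at least $1/4$. Suppose also that the targets of any two models are at least $x\sqrt{d_H(\omega,\omega')/d}$ apart. Then every estimator has error at least $x/6$, with probability at least $1/7$, in one of the models.*

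*Proof.* Let $\widehat\omega$ be the label of a target nearest to the estimator. Then $Ed_H(\widehat\omega,\omega)\ge d/4$, so $d_H(\widehat\omega,\omega)\ge d/8$ with probability at least $1/7$. On this event, the triangle inequality gives an error of at least $x/(2\sqrt8)$. ∎

For uniform $\omega$, the first hypothesis holds if, conditionally on side information independent of $\omega_i$, the laws of the data under $\omega_i=0$ and $\omega_i=1$ are within $1/2$ in total variation.

Let $N_0=\lfloor N/(R+1)\rfloor$, and choose disjoint index sets $A_1,\dots,A_R,B$ of size $N_0$. Put $\Lambda^0=(1_{A_1},\dots,1_{A_R})$. In every construction, the factors are i.i.d. with covariance $I_R$ and are independent of the errors. Only the first column of $\Lambda^0$ is ever perturbed, and only on $B$, so Assumption 4.1(i) holds.

Fix a smooth function $\psi$ supported in $(-1,1)$, with $0\le\psi\le1=\psi(0)$, and a small constant $c_1>0$. A rescaled copy of $\psi$ with width $b\le1$ and height at most $c_1b^\alpha$ belongs to $\mathcal H(\alpha)$. So does a signed sum of such copies with a common width and disjoint supports. The same holds with $\beta$ in place of $\alpha$.

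*Step 1: the sampling term.* Suppose that the first term of $\delta_*$ is the larger one. Use the loadings $\Lambda^0$, the projection $P$ on their span, and Gaussian factors and errors. Set

$$h=(\log N/T)^{1/(2\beta+1)},\quad\eta=c_1h^\beta,\quad s=\lfloor(m-1)\eta^{-q}/2\rfloor,\quad n_1=\lfloor N_0/(2s)\rfloor,\quad d=sn_1.$$

Then $s\eta\asymp m\delta_*^{1-q}\to0$ and $s/n_1\le CN^{-2c_0}$.

Within $B$, choose $d$ row indices and $d$ other column indices, and divide the columns into $s$ groups of size $n_1$. Let $Z$ be uniform over the $d\times d$ zero-one matrices that have exactly one unit entry per row in each group and at most $2s$ unit entries per column. Such matrices exist, since the rows can be spread evenly over each group. Let $\omega$ be independent of $Z$ and uniform on $\{0,1\}^d$.

Let $\Gamma$ be the symmetric $N\times N$ matrix with the block $\operatorname{diag}(\omega)Z$ in the chosen rows and columns, its transpose in the mirrored position, and zeros elsewhere. Define

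$$\Sigma_u(z)=I+\eta\,\psi((z-r/T)/h)\,\Gamma.$$

These models belong to $\mathcal M$, because $1+2s\eta^q\le m$ and eventually $\|\eta\Gamma\|_1\le2s\eta\le1/2$.

Apply the difference of two matrices $\Sigma_{u_r}$ to the indicator vector of the column indices. This shows that they are at least $s\eta\sqrt{d_H(\omega,\omega')/d}$ apart. Their inverses are at least a quarter of this distance apart. So are the matrices $\Sigma_{y_r}^{-1}$, since $\Sigma_{y_r}$ is block diagonal with respect to $B$ and its complement and agrees with $\Sigma_{u_r}$ on $B$.

Fix a row index $i$, and condition on all other rows of $Z$ and all other coordinates of $\omega$. In each group, at most $d/(2s)=n_1/2$ columns already hold $2s$ unit entries. The $i$th row, written as a vector $x$, picks one of the remaining columns uniformly in each group, independently across groups.

Under $\omega_i=0$, the law of the data does not depend on $x$, and $u_{it}$ is independent of the other errors. Their covariance matrix is $\Omega_t=I+\eta_t\Gamma_0$. Here $\eta_t=\eta\psi((t-r)/(Th))$, and $\Gamma_0$ is $\Gamma$ without row and column $i$. Under $\omega_i=1$, the covariance between $u_{it}$ and the other errors becomes $\eta_tx$.

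For the densities $p_0,p_1,p_2$ of $N(0,I)$, $N(0,I+M_1)$ and $N(0,I+M_2)$, with $\|M_j\|_2<1$, Gaussian integration gives $\int p_1p_2/p_0=\det(I-M_1M_2)^{-1/2}$. After whitening, the matrix $M_1M_2$ for two rows $x,\tilde x$ has the eigenvalue $\eta_t^2x'\Omega_t^{-1}\tilde x$ twice, and its other eigenvalues are zero. With $\tilde x$ an independent copy of $x$, the $\chi^2$ divergence of the mixture under $\omega_i=1$ from the law under $\omega_i=0$ therefore satisfies

$$1+\chi^2=E_{x,\tilde x}\prod_t\big(1-\eta_t^2x'\Omega_t^{-1}\tilde x\big)^{-1}.$$

Put $\nu=\sum_{k\ge0}(\eta\Gamma_0)^k\tilde x$. Then $0\le\nu_j\le2$, $\sum_j\nu_j\le2s$ and $|x'\Omega_t^{-1}\tilde x|\le x'\nu\le2s$. At most $3Th$ dates have $\eta_t\ne0$, and $(1-y)^{-1}\le e^{2|y|}$ for $|y|\le1/2$. The product is thus at most $e^{\theta x'\nu}$, where $\theta=6Th\eta^2=6c_1^2\log N$.

By convexity, $e^{\theta\nu_j}-1\le\nu_je^{2\theta}/2$. Independence across the groups now gives

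$$E_xe^{\theta x'\nu}\le\exp\Big(\frac2{n_1}\sum_j(e^{\theta\nu_j}-1)\Big)\le\exp\big(2sN^{12c_1^2}/n_1\big)\to1,$$

provided that $12c_1^2\le c_0$. Hence the total variation distance tends to zero. Lemma B.5 gives the lower bound $cm\delta_*^{1-q}$ for all three targets. The calculation is unchanged if $u_t$ is observed.

*Step 2: the roughness term.* Suppose that $T^{-2\alpha}$ is the larger term of $\delta_*$. Put $\eta=c_1T^{-\alpha}$ and $s=\lfloor(m-2)\eta^{-2q}\rfloor$. Then $1\le s\le N_0$ eventually, and $\theta:=s\eta^2\asymp m\delta_*^{1-q}\to0$. Choose $G\subset B$ of size $s$, and let $P$ project on the span of $\Lambda^0$ and $1_G$.

Let the coordinates of $f_t$ and the scalars $\epsilon_t$ be independent random signs, and let $\xi_t\sim N(0,I)$ be independent of them. Compare the following models.

- Model $\mathbb Q$ has loadings $\Lambda^0$ and errors $u_t=\xi_t+\eta\epsilon_t1_G$.
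- For $\omega\in\{-1,1\}^T$, model $\mathbb P_\omega$ has errors $u_t=\xi_t$ and first loading column $1_{A_1}+\eta\sum_t\omega_t\psi(2(Tz-t))1_G$.

All of them belong to $\mathcal M$. In particular, under $\mathbb Q$ the sparsity is at most $2+s\eta^{2q}\le m$, and the vector added to $\xi_t$ has length $\sqrt\theta\le1$.

For uniform $\omega$, the sequence $(f_t,\omega_tf_{1t})_t$ has the same law as $(f_t,\epsilon_t)_t$. The average of the data laws under the $\mathbb P_\omega$ is therefore exactly the data law under $\mathbb Q$.

Evaluate the quadratic forms of $\Sigma_{u_r}$, $\Sigma_{u_r}^{-1}$ and $\Sigma_{y_r}^{-1}$ at $1_G/\sqrt s$. They equal

$$\Big(1+\theta,\ \frac1{1+\theta},\ \frac1{1+\theta}\Big)\ \text{ under }\mathbb Q,\qquad\Big(1,\ 1,\ 1-\frac\theta{1+N_0+\theta}\Big)\ \text{ under every }\mathbb P_\omega.$$

Each gap is eventually at least $\theta/2$. So any estimator of any of the three targets has error at least $\theta/4$, with probability at least $1/2$, under $\mathbb Q$ or under some $\mathbb P_\omega$. Steps 1 and 2 prove part (i) and give the first term in part (ii).

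*Step 3: the loading space.* Take $u_t\sim N(0,I)$. Let the factor coordinates be independent, with values $0,\sqrt2,-\sqrt2$ and probabilities $1/2,1/4,1/4$. Given $1\le d\le N_0$, choose disjoint sets $G_1,\dots,G_d\subset B$ of size $\lfloor N_0/d\rfloor$. Let

$$b=\max\{1/T,\ (d/(NT))^{1/(2\alpha+1)}\},\qquad0\le\eta\le c_1b^\alpha.$$

For $\omega$ uniform on $\{0,1\}^d$, let the first loading column be

$$1_{A_1}+\eta\,\psi((z-r/T)/b)\sum_l(2\omega_l-1)1_{G_l}.$$

The columns $x_k$ of $\Lambda_r$ are orthogonal, and their norms do not depend on $\omega$. Hence $\Sigma_{y_r}^{-1}=I-\sum_kx_kx_k'/(1+\|x_k\|^2)$. Comparing the $B\times A_1$ blocks shows that two such matrices are at least $c\eta\sqrt{d_H(\omega,\omega')/d}$ apart.

Now change one coordinate of $\omega$. If $b>1/T$, the Kullback–Leibler divergence, even with the factors revealed, is at most $6\eta^2(N/d)Tb\le6c_1^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_1$. If $b=1/T$, only date $r$ is affected. The two models then produce identical data whenever $f_{1r}=0$, so the distance is again at most $1/2$. Lemma B.5 gives the lower bound $c\eta$.

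We use this construction twice. First, take $d=\min(J-R,N_0)\asymp J$ and $\eta=c_1b^\alpha$, and let $P$ project on the span of $\Lambda^0$ and the $1_{G_l}$. The approximation error is zero, and we obtain the lower bound

$$c\{(J/(NT))^{\alpha/(2\alpha+1)}+T^{-\alpha}\}.$$

Second, take $d=N_0$ and $\eta=\min(a,c_1b^\alpha)\ge ca$, and let $P$ project on the span of $\Lambda^0$. Then (2.1) holds, and we obtain the lower bound $ca$. Together these give $c\rho_*$.

With $J=N$, the first construction gives $cT^{-\alpha/(2\alpha+1)}$. Withholding $P$ cannot help an estimator, so the lower bound without characteristics follows as well. ∎
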